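\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\let\eps\varepsilon
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\WW}{\mathbb W}
\newcommand{\cP}{\mathcal P}

\title{Tracking controllability on rough moving targets for parabolic equations:
when one control suffices for many points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
We consider a 1D parabolic equation with Lipschitz diffusion coefficient and bounded
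lower order coefficients, controlled through $m\in\{1,2\}$ Dirichlet boundary values.
The solution must follow, approximately in $L^2$, prescribed signals along $N$
continuous interior trajectories which are distinct at almost every time. For analytic
coefficients and trajectories, Apraiz, B\'arcena-Petisco and Mu\~noz-Matute showed that
this is possible if $N\le m$, and they ruled out $N>m$ for fixed points. We characterize
the families that can be tracked on every time window, starting from rest. The only
obstruction is a square integrable first passage density of the underlying diffusion.
It follows that $N\le m$ continuous trajectories can always be tracked, and that $N>m$
trajectories of class $H^1$, or $C^\alpha$ with $\alpha>1/2$, never can. Below these
thresholds the number of controls is no longer a restriction: for every $N$ and
$1\le q<2$, a single control tracks a generic ordered family of $N$ trajectories of class
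$W^{1,q}$. We also characterize tracking in the uniform norm, for disjoint trajectories
and continuous signals starting from zero.

\medskip
\noindent\textbf{Key words:} approximate controllability, caloric measure, first passage
time, parabolic equation, tracking controllability

\noindent\textbf{AMS subject classification:} 35K20, 60J60, 93B05, 93C20.

\noindent\textbf{Abbreviated title:} Tracking on rough moving targets

\section{Introduction}

Let $L,T>0$. This paper deals with the control system
\begin{equation}\label{sys}
\begin{cases}
\cP y:=y_t-a(t,x)y_{xx}+b(t,x)y_x+c(t,x)y=0 & \text{in }(T_1,T_2)\times(0,L),\\
y(\cdot,0)=v_0,\quad y(\cdot,L)=v_L & \text{on }(T_1,T_2),\\
y(T_1,\cdot)=0 & \text{on }(0,L),
\end{cases}
\end{equation}
posed on a time window $(T_1,T_2)\subset(0,T)$, the basic case being the whole interval
$(0,T)$. We write $m$ for the number of controls: $m=2$ if both $v_0$ and $v_L$ are at
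our disposal, and $m=1$ if $v_0=0$. Our standing assumption is
\begin{equation}\label{hyp}
a\text{ is Lipschitz on }[0,T]\times[0,L],\qquad a\ge a_0>0,\qquad
b,c\in L^\infty((0,T)\times(0,L)).
\end{equation}
Given trajectories $h_1,\dots,h_N$ in $(0,L)$ and signals $w_1,\dots,w_N$, we ask whether
the controls can make all the errors $y(t,h_i(t))-w_i(t)$ arbitrarily small in $L^2$.

This question was raised by Apraiz, B\'arcena-Petisco and Mu\~noz-Matute \cite{ABM}.
For analytic $a,b,c$, they proved that $m$ controls track $m$ disjoint analytic
trajectories \cite[Theorems 4.1 and 4.2]{ABM}, and that they cannot track $m+1$ fixed
points \cite[Theorem 3.3]{ABM}. This suggests a counting rule, one target for each
control. Our aim is to treat arbitrary continuous trajectories, which may meet on a null
set of times, and to find out when that rule is true.

The answer depends on the diffusion process attached to $\cP$, which is Brownian motion
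in the case of the heat equation. We call a trajectory a \emph{screen} on a time interval
if the law of the first passage time of this process through it has an $L^2$ density
there (Definition \ref{def:screen}). In Theorem \ref{tm:main} we prove that tracking is
possible on every window if and only if there is no time interval on which one of the
trajectories is separated from all the controls by screens belonging to the family.

In Theorem \ref{tm:count} we draw three consequences.
\begin{itemize}
\item If $N\le m$, tracking is possible for all such continuous trajectories. This
contains the positive results of \cite{ABM}, with analyticity removed from both the
coefficients and the trajectories.
\item If $N>m$ and the trajectories are of class $H^1$, or $C^\alpha$ with $\alpha>1/2$,
tracking is impossible. This extends the negative results of \cite{ABM} to moving points.
\item The counting rule fails in $W^{1,q}$ for every $1\le q<2$, and in $C^\alpha$ for
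every $\alpha<1/2$. In fact \emph{one control tracks any finite number of targets} when
the ordered family is generic in $W^{1,q}$. Any fixed points $x_1<\dots<x_N$ become
simultaneously trackable after adding to all of them the same arbitrarily small,
increasing, absolutely continuous function (Example \ref{ex}).
\end{itemize}
The last statement may seem to contradict the maximum principle, since the values of $y$
on one trajectory determine its values on the trajectories behind it. The point is that
this dependence need not be continuous in $L^2$. Heuristically, if a trajectory advances
by $r^\gamma$ during a time $r$, with $\gamma<1/2$, a temperature $A$ maintained on it
leaves behind an amount of heat of order $Ar^\gamma$, while its $L^2$ norm is only
$Ar^{1/2}$.

Finally, Theorem \ref{tm:unif} characterizes tracking in the uniform norm on disjoint
trajectories. There $N\le m$ is necessary, and it is sufficient for trajectories of class
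$C^{1/2}$. So, for continuous signals starting from zero, the conclusion of \cite{ABM} is
also strengthened under its own hypotheses.

Tracking for the heat equation goes back to the flatness method of Laroche, Martin and
Rouchon \cite{LMR}. B\'arcena-Petisco and Zuazua \cite{BZ} studied approximate tracking on
the boundary and its cost. Davron and Lissy \cite{DL} described the exactly trackable
outputs of the 1D heat equation, and Grushin-type equations have since been considered in
\cite{Gru}. In these works the output is read at a fixed location. We know of no result
on moving interior targets beyond \cite{ABM}, from which we take the reduction to an
adjoint problem with Dirac sources and the use of unique continuation from the controlled
end. We do not straighten the trajectories as is done there.

The link between the regularity of a curve and its first passage law, or caloric measure,
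is an old subject. The law has a continuous density for H\"older exponents above $1/2$;
we use the version of Lee \cite{Lee}. Singular laws were found by Kaufman and Wu
\cite{KW} for curves of class $C^{1/2}$, and by Krylov \cite{Kr2} for Brownian curves; see
also \cite{TM} on the transition at the exponent $1/2$. We do not use these last results.
Our comparison of passage laws rests on the path switching idea of Karlin and McGregor
\cite{KM}. The uniform result is of a more classical nature. It combines a Runge
argument, as in \cite{EGP}, with boundary regularity in the sense of Petrovskii \cite{Pe},
in the spirit of the approximation theorems of Bliedtner and Hansen \cite{BH}.

Section \ref{sec:prel} fixes the setting, and Section \ref{sec:pass} collects the
properties of passage laws that we need. The characterization is proved in Section
\ref{sec:main} and applied in Section \ref{sec:count}. Section \ref{sec:unif} is devoted
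to the uniform norm and Section \ref{sec:op} to open questions. The Appendix contains a
change of variables.

\section{Preliminaries and notation}\label{sec:prel}

We adopt the following conventions.
\begin{itemize}
\item Intervals of time denoted by $I$ or $J$ are open and nonempty.
\item $W^{1,2}_r$ is the space of functions $y$ with $y,y_t,y_x,y_{xx}\in L^r$.
\item Controls are continuous on $[T_1,T_2]$ and vanish at $T_1$. Then \eqref{sys} has a
unique solution which is continuous on the closed rectangle and of class $W^{1,2}_4$ away
from $x=0$ and $x=L$. For smooth controls it is $W^{1,2}_4$ up to the boundary
\cite[Chapter IV]{LSU}. We call these functions \emph{controlled solutions}. Remark
\ref{rk:L2} shows that nothing changes if the controls are taken in $C_c^\infty$ or, as
in \cite{ABM}, in $L^2$.
\item A continuous function on $[0,T]$ is extended to $\R$ by its values at $0$ and $T$.
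\end{itemize}

\begin{definition}
A family $(h_1,\dots,h_N)$ of continuous functions on $[0,T]$ is \emph{admissible} if
$0<h_1\le\dots\le h_N<L$ on $[0,T]$, and $h_1<\dots<h_N$ outside a null set. It is
\emph{trackable} on the window $I=(T_1,T_2)$ if the traces
$\big(y(\cdot,h_i(\cdot))\big)_{i=1}^N$ of the controlled solutions are dense in
$(L^2(I))^N$.
\end{definition}

\begin{remark}
Crossing trajectories are covered, because sorting them at each time acts on the traces
as an isometry of $(L^2(I))^N$. If two trajectories agree on a subset of $I$ of positive
measure, tracking is obviously impossible.
\end{remark}

The change of variables in the Appendix reduces $\cP$ to the \emph{normal form}
\begin{equation}\label{normal}
\cP y=y_t-\tfrac12y_{xx}+b(t,x)y_x,\qquad b\in L^\infty .
\end{equation}
All proofs are written for \eqref{normal}, with $b$ extended by zero to $\R^2$. For a
general operator, the notions of Definition \ref{def:screen} refer to the images of the
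trajectories and time intervals under that change of variables.

For $z=(t,x)$, let $\PP^z$ be the law of the path $(X_s)_{s\le t}$ such that
$Y_r=X_{t-r}$ solves
\[dY_r=-b(t-r,Y_r)\,dr+dW_r,\qquad Y_0=x,\]
where $W$ is a Brownian motion. Paths are thus run towards decreasing $s$, and ``first''
and ``after'' refer to this direction. We write $\WW^z$ for the law with $b=0$, and we use
three standard facts.
\begin{itemize}
\item[(P1)] $\PP^z$ is well defined, Borel in $z$ and strongly Markov, and the same holds
for a pair of independent paths \cite{SV}.
\item[(P2)] By Girsanov's theorem, $\PP^z$ and $\WW^z$ are equivalent, and both densities
have finite moments of all orders. Hence $X_s$ has no atoms for $s<t$. Moreover, on a
bounded time interval, every uniform neighborhood of a continuous path issued from $z$
has positive probability.
\item[(P3)] It\^o's formula holds for functions of class $W^{1,2}_4$
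\cite[Section 2.10]{Kr1}. In particular, let $D=\R$ or $D=(0,L)$, and let $V\ge0$ and
$\Phi$ be bounded Borel functions, with $V$ of bounded support. The $W^{1,2}_4$ solution
of $\cP y+Vy=V\Phi$ in $(t_1,t_2)\times D$ with zero initial and boundary data is
\begin{equation}\label{FK}
y(z)=\EE^z\int_{\zeta}^t\Phi(s,X_s)V(s,X_s)\exp\Big(-\int_s^tV(r,X_r)\,dr\Big)ds,
\end{equation}
where $\zeta$ is the larger of $t_1$ and the first exit time from $D$.
\end{itemize}

\begin{definition}\label{def:screen}
Let $h:[0,T]\to[0,L]$ be continuous. For a path issued from $(t,x)$, set
\[\sigma_h^+=\sup\{s<t:X_s>h(s)\},\qquad \sigma_h^-=\sup\{s<t:X_s<h(s)\}.\]
If $h>0$, let $\omega_h^+$ be the law of $\sigma^+_h$ under $\PP^{(T+1,0)}$. If $h<L$, let
$\omega_h^-$ be the law of $\sigma^-_h$ under $\PP^{(T+1,L)}$.

We say that $h$ is a \emph{right screen} on $J\subset(0,T)$ if the restriction of
$\omega_h^+$ to $J$ has a density in $L^2(J)$ with respect to Lebesgue measure. A time $t$
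is \emph{right regular} for $h$ if $\PP^{(t,h(t))}(\sigma_h^+=t)=1$. \emph{Left screens}
and \emph{left regular} times are defined in the same way with $\omega_h^-$ and
$\sigma_h^-$.
\end{definition}

Every statement about the right side has a mirror version, obtained through
$x\mapsto L-x$, which we use without further comment.

\section{First passage through a continuous trajectory}\label{sec:pass}

In this section $h:[0,T]\to(0,L]$ is continuous, $\sigma=\sigma_h^+$, $z_0=(T+1,0)$ and
$\omega=\omega_h^+$. For $z=(t,x)$ with $x\le h(t)$, we denote by $\omega^z$ the law of
$\sigma$ under $\PP^z$.

Since $X_\sigma=h(\sigma)$, (P2) shows that $\omega^z$ has no atoms in $(-\infty,t)$.
Suppose that $x<h(t)$. Then $\sigma<t$ and, by (P2), $\omega^z$ charges every open
subinterval of $(-\infty,t)$. Moreover, $\sigma$ is almost surely the first time at which
the path touches the curve. Indeed, a contact in $(\sigma,t)$ forces
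$\max_{[r_1,r_2]}(X-h)=0$ for some rationals $r_1<r_2<t$. Under $\WW^z$ this maximum is
the sum of $X_{r_2}$ and an independent variable, so it has no atoms.

\begin{lemma}[Regular times]\label{lm:reg}
The probability $\PP^{(t,h(t))}(\sigma=t)$ is $0$ or $1$. It equals $1$ if
\begin{equation}\label{liminf}
\liminf_{r\downarrow0}\frac{h(t-r)-h(t)}{\sqrt r}<+\infty,
\end{equation}
and \eqref{liminf} holds for almost every $t$.
\end{lemma}

\begin{proof}
By (P2) we may take $b=0$, and the first claim is Blumenthal's law. If
$h(t-r_n)-h(t)\le M\sqrt{r_n}$ with $r_n\downarrow0$, the events
$\{X_{t-r_n}>h(t-r_n)\}$ have probabilities bounded from below. Infinitely many of them
occur with positive probability, which gives the second claim.

The last claim is a case of the Denjoy--Young--Saks theorem \cite{Sa}, and we recall the
argument. The set $E$ where \eqref{liminf} fails is the union of the sets
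\[E_n=\{t\in E:\ h(t-r)\ge h(t)\text{ for }0<r\le1/n\}.\]
If $K$ is an interval of length $1/n$, then $h$ is nonincreasing on $E_n\cap K$, so it
agrees there with a bounded nonincreasing function $h^*$ on $K$. All but countably many
points of $E_n\cap K$ are limits from the left of points of this set, and at such points
$h^*$ has no finite derivative. By Lebesgue's theorem, $E_n\cap K$ is null.
\end{proof}

For sets $A,B\subset\R$, we write $A<B$ if $s<s'$ for all $s\in A$ and $s'\in B$.

\begin{lemma}[Path switching]\label{lm:switch}
Let $x\le x'\le h(t)$, and let $A<B$ be Borel subsets of $(-\infty,t)$. Then
\[\omega^{(t,x)}(B)\,\omega^{(t,x')}(A)\le\omega^{(t,x)}(A)\,\omega^{(t,x')}(B).\]
\end{lemma}

\begin{proof}
Let $X,X'$ be independent paths issued from $(t,x)$ and $(t,x')$. Exchange them after
their first meeting time $\rho$, if they meet. By (P1), the new pair
$(\tilde X,\tilde X')$ has the same law as $(X,X')$.

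Suppose that $\sigma(X)\in B$ and $\sigma(X')\in A$. At $s=\sigma(X)>\sigma(X')$ we have
$X_s=h(s)\ge X'_s$, whereas $X_t\le X'_t$. So the paths meet, with $\rho\ge\sigma(X)$, and
neither exceeds $h$ on $[\rho,t]$. Therefore $\sigma(\tilde X)=\sigma(X')\in A$ and
$\sigma(\tilde X')=\sigma(X)\in B$. Taking probabilities gives the inequality.
\end{proof}

The next lemma takes the place of a boundary Harnack principle. It needs no modulus of
continuity for $h$.

\begin{lemma}[Comparison of passage laws]\label{lm:comp}
Let $z=(t,x)$ with $t<T+1$ and $x<h(t)$.
\begin{enumerate}
\item On $(-\infty,t)$, $\omega$ has a locally bounded, right-continuous density with
respect to $\omega^z$.
\item If $0\le t\le T$, then $\omega^z=k_z\,\omega$ on $[0,\infty)$, where $k_z\ge0$ is
right-continuous and $k_z(s)$ is Borel in $(z,s)$. For each $\delta>0$ there is
$C_\delta$, independent of $z$, such that $k_z\le C_\delta$ whenever $x\le h(t)-\delta$.
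\item If $0<t'<t\le T$, then $k_{(t,x)}$ is bounded on $[0,t')$, uniformly in $x<h(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1. Monotone densities.} By the Markov property at time $t$, on $(-\infty,t)$
we have
\[\omega=\int\omega^{(t,x')}\,\nu(dx'),\qquad
\nu(dx')=\PP^{z_0}\big(X\le h\text{ on }[t,T+1],\ X_t\in dx'\big).\]
Write $\omega=\omega_>+\omega_\le$, according to whether $x'>x$ or $x'\le x$. Integrating
Lemma \ref{lm:switch}, we get for $A<B$ in $(-\infty,t)$
\begin{align}
\omega^z(B)\,\omega_>(A)&\le\omega^z(A)\,\omega_>(B),\label{tp1}\\
\omega_\le(B)\,\omega^z(A)&\le\omega_\le(A)\,\omega^z(B).\label{tp2}
\end{align}
Fix for $B$ in \eqref{tp1} an interval close to $t$, and for $A$ in \eqref{tp2} an
interval far to the left. We find that $\omega_>$ and $\omega_\le$ have locally bounded
densities with respect to $\omega^z$.

By the same inequalities, the $\omega^z$-averages of these densities over the dyadic
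intervals of a given generation form a nondecreasing and a nonincreasing sequence,
respectively. By martingale convergence both densities have monotone versions. As
$\omega^z$ has no atoms, we may take them right-continuous. Their sum $g_z$ proves item 1.

\textbf{Step 2. Points away from the curve.} Let $0\le t\le T$ and $x\le h(t)-\delta$.
For $A=(-1,0)$ we have
\[\omega_>(A)\ge c_\delta:=\PP^{z_0}\big(\sigma\in(-1,0),\ X>h-\delta\text{ on }[0,T]\big),\]
and $c_\delta>0$ by (P2). So \eqref{tp1} gives $\omega^z(B)\le\omega(B)/c_\delta$ for all
$B\subset[0,t)$. Since $g_z$ is right-continuous and $\omega^z$ charges every interval,
$g_z\ge c_\delta$ everywhere on $[0,t)$. Put $k_z=1/g_z$ on $[0,t)$ and $k_z=0$ on
$[t,\infty)$. This function is right-continuous, and it is jointly Borel because
\[k_z(s)=\lim_{n\to\infty}\frac{\omega^z((s,s+1/n))}{\omega((s,s+1/n))}\qquad
\text{for }0\le s<T.\]
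This proves item 2.

\textbf{Step 3. Points near the curve.} By Step 2 it remains to consider $x>h(t)-1$. For
$B=(t',t)$ we have
\[\omega_\le(B)\ge c':=\PP^{z_0}\big(\sigma\in(t',t),\ X_t<h(t)-1\big)>0.\]
So \eqref{tp2} gives $\omega^z(A)\le\omega(A)/c'$ for all $A\subset[0,t')$. As above,
$k_z\le1/c'$ on $[0,t')$.
\end{proof}

\section{Tracking controllability on continuous trajectories}\label{sec:main}

Fix a window $I=(T_1,T_2)$. For $F\in L^2(I;H^{-1}(0,L))$, the adjoint problem
\begin{equation}\label{adj}
\begin{cases}
\cP^*p:=-p_t-\big(\tfrac12p_x+bp\big)_x=F&\text{in }I\times(0,L),\\
p(\cdot,0)=p(\cdot,L)=0&\text{on }I,\\
p(T_2,\cdot)=0&\text{on }(0,L)
\end{cases}
\end{equation}
has a unique solution $p\in L^2(I;H^1_0)\cap H^1(I;H^{-1})\subset C(\bar I;L^2)$
\cite[Chapter 3]{LM}. Let $(t_1,t_2)\subset I$, and let
$y\in W^{1,2}_2((t_1,t_2)\times(0,L))$ vanish at $t=t_1$, $x=0$ and $x=L$. Integration by
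parts gives
\begin{equation}\label{green}
\int_{t_1}^{t_2}\!\!\int_0^Lp\,\cP y\,dx\,dt
=\int_0^Lp(t_2,x)y(t_2,x)\,dx+\int_{t_1}^{t_2}\langle F,y\rangle\,dt .
\end{equation}

\begin{lemma}[Unique continuation]\label{lm:uc}
Let $U=\{(t,x):t\in J,\ g_-(t)<x<g_+(t)\}$, with $g_-<g_+$ continuous. Suppose that
$p,p_x\in L^2_{\rm loc}(U)$ and $\cP^*p=0$ in $U$. Then $p$ is continuous in $U$. If it
vanishes near $(t_0,x_0)\in U$, then it vanishes at every point $(t_0,x_1)\in U$.
\end{lemma}

\begin{proof}
Continuity follows from \cite[Chapter III]{LSU}. Take a rectangle in $U$ containing
$(t_0,x_0)$ and $(t_0,x_1)$, so short in time that $p=0$ in a strip around $x=x_0$. Set
$q(t,x)=\int_{x_0}^xp(t,\xi)\,d\xi$. The distribution $q_t+\frac12q_{xx}+bq_x$ has
$x$-derivative $-\cP^*p=0$ and vanishes in the strip, so it is zero. In particular
$q\in W^{1,2}_{2,\rm loc}$.

By the theorem of Saut and Scheurer \cite[Theorem 1.1]{SS}, a solution in this class of
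such an equation, with $b$ bounded, that vanishes near one point of a rectangle vanishes
near all its points with the same time coordinate. Hence $p=q_x$ vanishes near
$(t_0,x_1)$.
\end{proof}

\begin{lemma}[Duality]\label{lm:dual}
Let $F$ be supported in $\{g_-(t)\le x\le g_+(t)\}$, where $0<g_-\le g_+<L$ are continuous
on $\bar I$. Suppose that $\int_I\langle F,y\rangle\,dt=0$ for all controlled solutions
$y$. Then the solution of \eqref{adj} vanishes in $\{x>g_+(t)\}$. If $m=2$, it also
vanishes in $\{x<g_-(t)\}$.
\end{lemma}

\begin{proof}
Let $\psi\in C_c^\infty(I\times(\max g_+,\infty))$, and let $y$ be the solution with
$v_0=0$ and $v_L=\psi(\cdot,L)$. Applying \eqref{green} to $\psi-y$ on $I$, we obtain
$\iint p\,\cP\psi=0$. So $p$, extended by zero for $x>L$, solves $\cP^*p=0$ in
$\{g_+(t)<x<L+1\}$, and Lemma \ref{lm:uc} applies. The other side is symmetric.
\end{proof}

The following lemma is the heart of the argument. It says that only a screen can cut off
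an adjoint state by means of a square integrable source.

\begin{lemma}[Cutting off an adjoint state]\label{lm:key}
Let $(h_1,\dots,h_N)$ be admissible, and let $p$ solve \eqref{adj} with
$F=\sum_if_i(t)\delta_{h_i(t)}$, $f_i\in L^2(I)$. Let $J=(t_1,t_2)\subset I$ be such that
$h_1<\dots<h_N$ on $\bar J$. Suppose that $p=0$ in $\{t\in J,\ x>h_j(t)\}$ and that $f_j$
is not zero in $L^2(J)$. Then $h_j$ is a right screen on some subinterval of $J$.
\end{lemma}

\begin{proof}
Write $h=h_j$ and use the notation of Section \ref{sec:pass}. For $i>j$, $p$ vanishes near
the graph of $h_i$ over $J$, so $f_i=0$ on $J$. Choose $t'\in J$ such that $f_j$ is not
zero in $L^2(t_1,t')$, and let $\varphi\in C_c^\infty(t_1,t')$.

\textbf{Step 1. Test functions.} Let $V$ be the indicator function of
$\{t\in J,\ h(t)<x<L\}$. Let $y_n$ solve
\[\cP y_n+nVy_n=nV\varphi(t)\quad\text{in }J\times\R,\qquad y_n(t_1,\cdot)=0.\]
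By \eqref{FK}, $|y_n|\le\|\varphi\|_\infty$. We claim that
\begin{equation}\label{limit}
y_n(z)\longrightarrow\int\varphi\,d\omega^z\qquad
\text{for all }z=(t,x)\text{ with }t\in\bar J,\ x\le h(t).
\end{equation}
Fix a path. The measure $nV(s,X_s)\exp(-n\int_s^tV(r,X_r)\,dr)\,ds$ on $(t_1,t)$ has mass
at most $1$ and vanishes on $(\sigma,t)$. If $\sigma\le t_1$, it is zero and
$\varphi(\sigma)=0$. If $\sigma>t_1$, the open set $\{s:h(s)<X_s<L\}$ meets
$(\sigma-\eps,\sigma)$ for every small $\eps>0$. So the mass of that interval, which is
\[1-\exp\Big(-n\int_{\sigma-\eps}^\sigma V(r,X_r)\,dr\Big),\]
tends to $1$. In both cases the integral in \eqref{FK} tends to $\varphi(\sigma)$, and
\eqref{limit} follows by dominated convergence.

\textbf{Step 2. An identity for $f_j$.} Take $\chi\in C_c^\infty(0,L)$ equal to $1$ near
$[\min h_1,\max h_N]$, and apply \eqref{green} to $\chi y_n$ on $J$. We have
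\[\cP(\chi y_n)=\chi\cP y_n-\chi'\partial_xy_n+\big(b\chi'-\tfrac12\chi''\big)y_n,\]
and $p\,\cP y_n=0$, since $\cP y_n$ vanishes outside $\{V=1\}$. Therefore
\begin{equation}\label{ident}
\int_Jf_j(t)\,y_n(t,h(t))\,dt=\int y_n\,d\mu,
\end{equation}
where $\mu$ is the finite signed measure defined by
\begin{gather*}
\int u\,d\mu=\int_J\!\int_0^LGu\,dx\,dt-\int_0^L\chi(x)\,p(t_2,x)u(t_2,x)\,dx
-\sum_{i<j}\int_Jf_i(t)u(t,h_i(t))\,dt,\\
G=(\chi'p)_x+\big(b\chi'-\tfrac12\chi''\big)p\in L^2(J\times(0,L)).
\end{gather*}
The function $G$ vanishes near $[\min h_1,\max h_N]$ and for $x>h(t)$. By continuity in
$L^2$, $p(t_2,x)=0$ for almost every $x>h(t_2)$. So, for some $\delta>0$, $\mu$ is carried
by
\[Z=\{(t,x):t\in\bar J,\ x\le h(t)-\delta\}\cup\{(t_2,x):x<h(t_2)\}.\]
By Lemma \ref{lm:reg}, $\omega^{(t,h(t))}=\delta_t$ for almost every $t$. Passing to the
limit in \eqref{ident}, we obtain
\[\int f_j\varphi\,dt=\int_Z\Big(\int\varphi\,d\omega^z\Big)d\mu(z).\]

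\textbf{Step 3. Conclusion.} By Lemma \ref{lm:comp}, the densities $k_z$, $z\in Z$, are
right-continuous and uniformly bounded on $(t_1,t')$. Hence $k=\int_Zk_z\,d\mu(z)$ is
right-continuous on $(t_1,t')$. Since $\varphi$ is arbitrary, Fubini's theorem gives
\[f_j\,dt=k\,\omega\qquad\text{on }(t_1,t').\]
The left-hand side is not zero, so $k(s_0)\ne0$ for some $s_0\in(t_1,t')$. Then $|k|$ is
bounded from below by a positive constant on some interval $(s_0,s_0+r)$. There $\omega$
has the density $f_j/k$, which is square integrable.
\end{proof}

The opposite implication will come from the next estimate.

\begin{lemma}[Estimate between two curves]\label{lm:between}
Let $g_-\le g_+$ be continuous functions on $[0,T]$ with values in $[0,L)$ and $(0,L]$,
respectively. Let $y$ be a controlled solution on $(T_1,T_2)$, and let $z=(t,x)$ satisfy
$T_1\le t\le T_2$, $0<x<L$ and $g_-(t)\le x\le g_+(t)$. Then
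\begin{equation}\label{rep}
y(z)=\EE^z\,y(\zeta,X_\zeta),\qquad\zeta=\max\{\sigma_{g_-}^-,\sigma_{g_+}^+,T_1\},
\end{equation}
provided that each curve either stays in $(0,L)$ or is a constant $0$ or $L$. Under the
same proviso, if $g_-(t)+\delta\le x\le g_+(t)-\delta$, then
\begin{equation}\label{between}
|y(z)|\le C\int_{T_1}^t|y(s,g_+(s))|\,d\omega_{g_+}^+(s)
+C\int_{T_1}^t|y(s,g_-(s))|\,d\omega_{g_-}^-(s),
\end{equation}
where $C$ depends on $\delta$, $b$ and the curves, but not on $y$ or $z$.
\end{lemma}

\begin{proof}
Almost surely, the path does not touch $x=0$ or $x=L$ before the time $\zeta$. By (P3) and
localization, $y(s,X_s)$ stopped at $\zeta$ is a bounded martingale, which gives
\eqref{rep}. The event $\{\zeta=T_1\}$ contributes nothing to \eqref{rep}. On its
complement the path stops on one of the two curves, and \eqref{between} follows from item
2 of Lemma \ref{lm:comp}.
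\end{proof}

We can now state our main result.

\begin{theorem}[Characterization of tracking]\label{tm:main}
Assume \eqref{hyp}, and let $(h_1,\dots,h_N)$ be admissible. Call an interval
$J\subset(0,T)$ \emph{screened} if:
\begin{itemize}
\item for $m=1$, some $h_j$ with $j\ge2$ is a right screen on $J$;
\item for $m=2$, there are indices $i,j$ with $j\ge i+2$ such that $h_i$ is a left screen
on $J$ and $h_j$ is a right screen on $J$.
\end{itemize}
Then the following statements hold.
\begin{enumerate}
\item If the window $(T_1,T_2)$ contains no screened interval, the family is trackable on
it.
\item If $(T_1,t_2)$ is screened for some $t_2\in(T_1,T_2]$, the family is not trackable
on $(T_1,T_2)$.
\end{enumerate}
In particular, the family is trackable on every window if and only if no interval is
screened.
\end{theorem}

\begin{proof}
\textbf{Step 1. Proof of item 2.} Let $J=(T_1,t_2)$ be screened. Choose a nondegenerate
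compact interval $K\subset J$ on which $h_1<\dots<h_N$. If $m=2$, apply \eqref{between}
with $g_-=h_i$, $g_+=h_j$ and $z=(t,h_{i+1}(t))$, $t\in K$. The Cauchy--Schwarz inequality
gives
\[\max_{t\in K}|y(t,h_{i+1}(t))|\le C\|y(\cdot,h_i(\cdot))\|_{L^2(J)}
+C\|y(\cdot,h_j(\cdot))\|_{L^2(J)}\]
for all controlled solutions. So signals with $w_i=w_j=0$ and $w_{i+1}=1$ cannot be
approximated. If $m=1$, take $g_-=0$, where $y$ vanishes, $g_+=h_j$ and $z=(t,h_1(t))$. In
the same way, signals with $w_j=0$ and $w_1=1$ cannot be approximated.

\textbf{Step 2. An adjoint state that is nonzero on both sides of a trajectory.} To prove
item 1, suppose that the family is not trackable on $I=(T_1,T_2)$. Let
$f\in(L^2(I))^N\setminus\{0\}$ be orthogonal to all the traces, and let $p$ solve
\eqref{adj} with $F=\sum_if_i\delta_{h_i}$. Put $h_0=0$ and $h_{N+1}=L$, and consider the
gaps
\[G_l=\{(t,x):t\in I,\ h_l(t)<x<h_{l+1}(t)\},\qquad l=0,\dots,N.\]
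The function $p$ is continuous in each gap. By Lemma \ref{lm:dual} it vanishes in $G_N$,
and also in $G_0$ if $m=2$. It satisfies the energy identity
\[-\frac12\frac{d}{dt}\int_0^Lp^2\,dx+\frac12\int_0^Lp_x^2\,dx+\int_0^Lb\,p\,p_x\,dx
=\sum_{i=1}^Nf_i(t)\,p(t,h_i(t)).\]
If the right-hand side vanished almost everywhere, Gronwall's lemma would give $p=0$.
Then $f=0$, because the trajectories are distinct at almost every time. Hence there is an
index $k$ such that $p(t,h_k(t))\ne0$ on a set of times of positive measure.

For almost every $t$, the trajectories are distinct, and $p(t,\cdot)$ is a continuous
function on $[0,L]$ which agrees in the gaps with the continuous version of $p$. So there
are points $(t_*,x')\in G_{k-1}$ and $(t_*,x'')\in G_k$ where $p\ne0$, with
$h_1(t_*)<\dots<h_N(t_*)$. By continuity, we can find an interval $J_0\ni t_*$, with
$\bar J_0\subset I$, such that for all $t\in\bar J_0$ we have $h_1(t)<\dots<h_N(t)$ and
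\begin{equation}\label{both}
(t,x')\in G_{k-1},\qquad(t,x'')\in G_k,\qquad p(t,x')\ne0,\qquad p(t,x'')\ne0 .
\end{equation}

\textbf{Step 3. Finding the screens.} Let $G_{j-1}$ be the last gap in which $p$ does not
vanish identically over $J_0$. By \eqref{both}, and since $p=0$ in $G_N$, we have
$k+1\le j\le N$. Moreover, $p=0$ in $\{t\in J_0,\ x>h_j(t)\}$.

If $f_j$ were zero on $J_0$, we would have $\cP^*p=0$ in
$\{t\in J_0,\ h_{j-1}(t)<x<h_{j+1}(t)\}$. Lemma \ref{lm:uc} would then give $p=0$ in
$G_{j-1}$ over $J_0$, which is false. So Lemma \ref{lm:key} applies, and $h_j$ is a right
screen on some $J_1\subset J_0$. If $m=1$, then $J_1$ is screened, since $j\ge2$.

If $m=2$, let $G_i$ be the first gap in which $p$ does not vanish identically over $J_1$.
By \eqref{both}, and since $p=0$ in $G_0$, we have $1\le i\le k-1$. The mirror version of
the preceding argument shows that $h_i$ is a left screen on some $J_2\subset J_1$. As
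$j\ge i+2$, the interval $J_2$ is screened. This proves item 1.

The last assertion follows from item 1, and from item 2 with a screened interval as the
window.
\end{proof}

\section{How many targets can be tracked}\label{sec:count}

We say that $h$ has a \emph{cusp} at $t_0\in(0,T)$ if there are $\kappa>0$ and
$\gamma\in(0,1/2)$ such that
\[h(t_0+r)\ge h(t_0)+\kappa r^\gamma\qquad\text{for all small }r>0.\]

\begin{theorem}[Validity and failure of the counting rule]\label{tm:count}
Assume \eqref{hyp}. In items 1 to 3, let $(h_1,\dots,h_N)$ be admissible.
\begin{enumerate}
\item If $N\le m$, the family is trackable on every window.
\item Let $N>m$. Suppose that, on some interval $[0,\tau]$, the trajectory $h_N$ is of
class $H^1$ or of class $C^\alpha$ with $\alpha>1/2$. If $m=2$, suppose the same for
$h_1$. Then the family is not trackable on $(0,T)$.
\item If each of $h_2,\dots,h_N$ has cusps at a dense set of times, the family is
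trackable with one control on every window.
\item Let $N\ge1$, and let $\mathcal X$ be $C([0,T])$ or $W^{1,q}(0,T)$ with $1\le q<2$.
In the open subset $\{0<h_1<\dots<h_N<L\text{ on }[0,T]\}$ of $\mathcal X^N$, the families
that are trackable with one control on every window contain a dense $G_\delta$ set.
\end{enumerate}
\end{theorem}

Item 1 is immediate from Theorem \ref{tm:main}, since no interval can be screened when
$N\le m$. The other items require deciding which trajectories are screens.

\subsection{Regular trajectories}

\begin{proposition}\label{pr:screen}
Let $h:[0,T]\to(0,L]$ be continuous, and let $0\le t_1<t'<t_2\le T+1$. If
$h\in H^1(t_1,t_2)$, or $h\in C^\alpha([t_1,t_2])$ with $\alpha>1/2$, then $\omega_h^+$
has a square integrable density on $(t_1,t')$.
\end{proposition}

\begin{proof}
Fix $z=(t,x)$ with $t'<t<t_2$ and $x<h(t)$. By item 1 of Lemma \ref{lm:comp}, it suffices
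to prove that $\omega^z$ has an $L^2$ density on $(t_1,t)$. We introduce a reference law
$\mathbb Q$ on paths over $[t_1,t]$, under which $\sigma$ has a bounded density on
$(t_1,t)$.

In the H\"older case we take $\mathbb Q=\WW^z$. The first hitting time of a $C^\alpha$
curve, $\alpha>1/2$, by a Brownian motion started off the curve has a density which is
continuous on $[0,\infty)$ \cite[Theorem 1 and Proposition 3]{Lee}.

In the $H^1$ case we let $\mathbb Q$ be the law of $X_s=x+h(s)-h(t)+W_{t-s}$. Then
$t-\sigma$ is the passage time of $W$ through the constant level $h(t)-x>0$, whose density
is bounded.

In both cases, the integral over $(t_1,t)$ of the squared difference between the drifts of
$\PP^z$ and $\mathbb Q$ is bounded by a deterministic constant. By Girsanov's theorem,
$\Lambda=d\PP^z/d\mathbb Q$ belongs to $L^2(\mathbb Q)$. Thus, for
$\varphi\in C_c(t_1,t)$,
\[\Big|\int\varphi\,d\omega^z\Big|=\big|\EE_{\mathbb Q}[\Lambda\,\varphi(\sigma)]\big|
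\le\|\Lambda\|_{L^2(\mathbb Q)}\big(\EE_{\mathbb Q}\,\varphi(\sigma)^2\big)^{1/2}
\le C\|\varphi\|_{L^2(t_1,t)}.\qedhere\]
\end{proof}

\begin{proof}[Proof of item 2 of Theorem \ref{tm:count}]
By Proposition \ref{pr:screen} and its mirror version, the interval $(0,\tau/2)$ is
screened, with $j=N$ and, if $m=2$, $i=1$. Apply item 2 of Theorem \ref{tm:main}.
\end{proof}

\begin{remark}\label{rk:L2}
By Proposition \ref{pr:screen}, the constants $L$ and $0$ are a right and a left screen on
$(0,T)$. So \eqref{between} gives
\[|y(t,x)|\le C_\delta\big(\|v_0\|_{L^2}+\|v_L\|_{L^2}\big)
\qquad\text{for }\delta\le x\le L-\delta.\]
The map from controls to traces therefore extends continuously to $L^2$ controls. The
closure of its range, in $L^2$ or in the uniform norm, is the same for $C_c^\infty$,
continuous and $L^2$ controls. In the setting of \cite{ABM}, this extension is the
solution by transposition used there.
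\end{remark}

\subsection{Rough trajectories}

For $0<t_0<t_0+r<T$, consider the event
\[E_r(h,t_0)=\{X_s<h(s)\text{ for all }s\in[t_0+r,T+1],\ \ X_{t_0}>h(t_0)\}.\]
On it, $\sigma_h^+\in(t_0,t_0+r)$. So, if $h$ is a right screen on $J$, the
Cauchy--Schwarz inequality gives a constant $C$ such that, with $z_0=(T+1,0)$,
\begin{equation}\label{sqrt}
\PP^{z_0}(E_r(h,t_0))\le C\sqrt r\qquad\text{whenever }[t_0,t_0+r]\subset J.
\end{equation}

\begin{proposition}\label{pr:cusp}
If a continuous function $h:[0,T]\to(0,L)$ has a cusp at $t_0$, then
\[r^{-1/2}\,\PP^{z_0}(E_r(h,t_0))\longrightarrow\infty\qquad\text{as }r\downarrow0.\]
\end{proposition}

\begin{proof}
Put $S=T+1$ and $\lambda(s)=(S-s)/(S-t_0)$. Under $\WW^{z_0}$, the process
$B_s=X_s-\lambda(s)X_{t_0}$ is a Brownian bridge on $[t_0,S]$, independent of the Gaussian
variable $X_{t_0}$.

The continuous function $d(s)=h(s)-\lambda(s)h(t_0)$ satisfies $d(S)>0$, and
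$d(s)\ge\kappa(s-t_0)^\gamma$ for $s>t_0$ near $t_0$. Let $e(s)=-M(s-t_0)(S-s)$, with $M$
so large that $d>e$ on $(t_0,S]$. Then there is $\kappa'>0$ such that
\[d(s)-e(s)\ge2\kappa'(s-t_0)^\gamma\qquad\text{on }[t_0,S].\]
The function $e$ lies in the Cameron--Martin space of the bridge, and $\gamma<1/2$. By the
support theorem for Gaussian measures \cite[Section 3.6]{Bo}, applied in the H\"older norm
of order $\gamma$, the event
\[A=\{|B_s-e(s)|\le\kappa'(s-t_0)^\gamma\text{ for all }s\in[t_0,S]\}\]
has positive probability. If $A$ occurs and $0<X_{t_0}-h(t_0)<\kappa'r^\gamma$, then for
$s\ge t_0+r$ we have
\[X_s<e(s)+\kappa'(s-t_0)^\gamma+\lambda(s)h(t_0)+\kappa'r^\gamma
\le d(s)+\lambda(s)h(t_0)=h(s).\]
By independence, $\WW^{z_0}(E_r(h,t_0))\ge c\,r^\gamma$ for small $r$.

Finally, choose $\beta$ with $1<\beta<1/(2\gamma)$. By (P2) and H\"older's inequality,
$\WW^{z_0}(E)\le C\,\PP^{z_0}(E)^{1/\beta}$ for every event $E$. Hence
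$\PP^{z_0}(E_r(h,t_0))\ge c'r^{\beta\gamma}$, with $\beta\gamma<1/2$.
\end{proof}

\begin{proof}[Proof of items 3 and 4 of Theorem \ref{tm:count}]
By \eqref{sqrt} and Proposition \ref{pr:cusp}, a trajectory with a dense set of cusps is
not a right screen on any interval. Item 3 then follows from Theorem \ref{tm:main}.

For item 4, let $\mathcal X_0=\{h\in\mathcal X:0<h<L\text{ on }[0,T]\}$. Given an interval
$J\subset(0,T)$ with rational endpoints and $M\in\mathbb N$, let $U_{J,M}$ be the set of
$h\in\mathcal X_0$ such that
\[\PP^{z_0}(E_r(h,t_0))>M\sqrt r\qquad\text{for some }[t_0,t_0+r]\subset J.\]
For a general operator, this condition is imposed on the images of $h$ and $J$ in the
normal form.

The event $E_r(h,t_0)$ is defined by strict inequalities on compact sets. By Fatou's
lemma, its probability is lower semicontinuous in $h$ for the uniform norm. So $U_{J,M}$
is open.

It is also dense. Fix $t_0\in J$ and $\gamma\in(0,1/2)$, with $\gamma>1-1/q$ if
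$\mathcal X=W^{1,q}$. Then $(t-t_0)_+^\gamma\in\mathcal X$. Lipschitz functions $g$ are
dense in $\mathcal X_0$, and $g+\eps(t-t_0)_+^\gamma$ has a cusp at $t_0$. By Proposition
\ref{pr:cusp} it belongs to $U_{J,M}$ for all small $\eps>0$.

By Baire's theorem, $\mathcal G=\bigcap_{J,M}U_{J,M}$ is a dense $G_\delta$ subset of
$\mathcal X_0$. By \eqref{sqrt}, none of its elements is a right screen on any interval.
The ordered families in $\mathcal G^N$ form the required set, by Theorem \ref{tm:main}.
\end{proof}

\begin{example}\label{ex}
Let $0<x_1<\dots<x_N<L$ and $0<\gamma<1/2$, and let $(r_n)_{n\ge1}$ be dense in $(0,T)$.
Set
\[h_i(t)=x_i+\eps\sum_{n\ge1}2^{-n}(t-r_n)_+^\gamma,\qquad i=1,\dots,N,\]
with $\eps\ge0$ so small that $h_N<L$. These trajectories are nondecreasing, and they
belong to $C^\gamma$ and to $W^{1,q}$ for $1\le q<1/(1-\gamma)$. For $\eps>0$ they have a
cusp at every $r_n$, so one control tracks all of them, for every operator satisfying
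\eqref{hyp}. For $\eps=0$ and $N\ge3$, even two controls do not. Taking $\gamma$ close to
$1/2$, we see that the exponents $q=2$ and $\alpha=1/2$ in item 2 of Theorem
\ref{tm:count} cannot be lowered.
\end{example}

\section{Tracking in the uniform norm}\label{sec:unif}

\begin{theorem}[Uniform tracking]\label{tm:unif}
Assume \eqref{hyp}, and let $0<h_1<\dots<h_N<L$ be continuous on $[0,T]$. The traces of
the controlled solutions on $(0,T)$ are uniformly dense in
$\{w\in C([0,T];\R^N):w(0)=0\}$ if and only if one of the following holds:
\begin{enumerate}
\item $N=1$ and $m=2$;
\item $N=m=1$, and every $t\in(0,T]$ is right regular for $h_1$;
\item $N=m=2$, and every $t\in(0,T]$ is left regular for $h_1$ and right regular for
$h_2$.
\end{enumerate}
In particular, they are dense if $N\le m$ and the trajectories are of class $C^{1/2}$.
\end{theorem}

\begin{proof}
\textbf{Step 1. Necessity.} By \eqref{rep}, the supremum of $|y|$ on $h_1$ is at most its
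supremum on $h_2$ if $m=1$ and $N\ge2$. Likewise, its supremum on $h_2$ is at most its
supremum on $h_1$ and $h_3$ if $m=2$ and $N\ge3$. So $N\le m$ is necessary.

Now let $N=m$, and suppose that $t\in(0,T]$ is not right regular for $h_N$. Put
$z=(t,h_N(t))$ and $\sigma=\sigma_{h_N}^+$. By Lemma \ref{lm:reg}, $\sigma<t$ almost
surely under $\PP^z$. Apply \eqref{rep} with $g_+=h_N$, and with $g_-=0$ if $m=1$ or
$g_-=h_1$ if $m=2$. We get
\[|y(z)|\le\EE^z\big[|y(\sigma,h_N(\sigma))|;\ \sigma>0\big]
+\max_{s\in[0,T]}|y(s,g_-(s))|.\]
Take $0\le w_N\le1$ with $w_N(t)=1$, supported so close to $t$ that $w_N(0)=0$ and
$\EE^zw_N(\sigma)\le1/2$. If $m=2$, take $w_1=0$. A uniform error $\eps$ would imply
$1-\eps\le1/2+2\eps$, which is false for small $\eps$. The condition on $h_1$ for $m=2$ is
symmetric.

\textbf{Step 2. Pointwise approximation.} Assume one of the three conditions and fix $w$.
For large $n$, set
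\[O_n=\{x>h_N(t)+1/n\}\ \text{ if }m=1,\qquad
O_n=\{x>h_N(t)+1/n\}\cup\{x<h_1(t)-1/n\}\ \text{ if }m=2,\]
as subsets of $(0,T)\times(0,L)$. Let $\Phi(t,x)=w_N(t)$ for $x>h_N(t)$, and
$\Phi(t,x)=w_1(t)$ otherwise. Let $y_n$ be given by \eqref{FK} with $D=(0,L)$, $t_1=0$ and
$V=n1_{O_n}$. The functions $y_n$ are uniformly bounded.

A path issued from $(t,h_i(t))$, $t>0$, almost surely visits the open set $\bigcup_nO_n$
at times arbitrarily close to $t$. In cases 2 and 3 this is the regularity assumption. In
case 1 it holds because $X_s\ne h_1(s)$ for all rational $s<t$. At such visits close to
$t$, we have $\Phi(s,X_s)=w_i(s)$. Since the sets $O_n$ increase,
$\int_{t-\eps}^tn1_{O_n}(r,X_r)\,dr\to\infty$ for every small $\eps>0$.

As in the proof of \eqref{limit}, it follows that $y_n(t,h_i(t))\to w_i(t)$ for all $t$
and $i$. Bounded pointwise convergence is weak convergence in $C([0,T];\R^N)$, and closed
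subspaces are weakly closed. So it suffices to show that the trace of each $y_n$ is a
uniform limit of traces of controlled solutions.

\textbf{Step 3. Runge approximation.} Let
$U=\{0<t<T,\ h_1(t)-1/n<x<h_N(t)+1/n\}$. Let $F\in L^2(U)$ be orthogonal to all controlled
solutions, and let $p$ solve \eqref{adj}. By Lemma \ref{lm:dual}, $p=0$ in $O_n$. Since
$\cP y_n=0$ outside $O_n$, \eqref{green} gives
\[\iint Fy_n=\iint p\,\cP y_n=0.\]
So $y_n$ is a limit in $L^2(U)$ of controlled solutions. The differences solve $\cP u=0$
in $U$ and vanish at $t=0$, and we extend them by zero to $t<0$. The local bound of
solutions by their $L^2$ norm on backward cylinders \cite[Chapter III]{LSU} then gives
uniform convergence on the trajectories.

The last assertion follows from Lemma \ref{lm:reg}, since a $C^{1/2}$ function satisfies
\eqref{liminf} and its mirror version at every time.
\end{proof}

\begin{remark}
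Here too the exponent $1/2$ cannot be lowered. Let $h(t)=x_1+\eps|t-t_0|^\alpha$, with
$0<\alpha<1/2$, $\eps>0$ small and $t_0\in(0,T)$. Since $W_r=o(r^\alpha)$ almost surely as
$r\downarrow0$, the time $t_0$ is not right regular. So one control tracks $h$ in $L^2$
but not uniformly.
\end{remark}

\section{Open problems and possible extensions}\label{sec:op}

The following questions are not settled by our results.
\begin{itemize}
\item \textbf{A single window.} Theorem \ref{tm:main} does not decide whether a family is
trackable on $(0,T)$ when there are screened intervals but none of them begins at $t=0$.
In that case the control might use the earlier times to prepare a suitable state.
\item \textbf{Cost.} Our proofs are qualitative. It would be interesting to know how the
size of the control in Example \ref{ex} depends on the error, on $N$ and on $\gamma$.
\item \textbf{The critical H\"older class.} Theorem \ref{tm:count} does not treat $N>m$
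trajectories of class $C^{1/2}$. The singular passage laws of \cite{KW} point to a failure
of the counting rule for the heat equation. We have not studied this endpoint for general
operators satisfying \eqref{hyp}.
\item \textbf{Moving hypersurfaces.} Lemma \ref{lm:switch} uses the fact that paths on a
line cannot exchange their order without meeting. A characterization in higher dimensions
would need a substitute for it.
\end{itemize}

\appendix
\section{Reduction to the normal form}

Let $Q=(0,T)\times(0,L)$, and let $\varrho\in W^{1,2}_4(Q)$ solve $\cP\varrho=0$ with
$\varrho=1$ on the parabolic boundary \cite[Chapter IV]{LSU}. The maximum principle gives
$\varrho\ge e^{-T\|c\|_\infty}$, and the Sobolev embedding shows that $\varrho$ and
$\varrho_x$ are continuous on $\bar Q$. The equation $\cP y=0$ is equivalent, for
$u=y/\varrho$, to
\[u_t-au_{xx}+b_1u_x=0,\qquad b_1=b-2a\varrho_x/\varrho\in L^\infty(Q).\]
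Next, define
\[\ell(t)=\int_0^L\frac{dx}{\sqrt{2a(t,x)}},\qquad
\xi(t,x)=\frac1{\ell(t)}\int_0^x\frac{dx'}{\sqrt{2a(t,x')}},\qquad
\theta(t)=\int_0^t\frac{ds}{\ell(s)^2}.\]
The map $(t,x)\mapsto(\theta(t),\xi(t,x))$ is bi-Lipschitz from $\bar Q$ onto
$[0,\theta(T)]\times[0,1]$, and $\xi_x$ is Lipschitz and bounded from below by a positive
constant. So this map preserves the class $W^{1,2}_4$. Since $a\xi_x^2=1/(2\ell^2)$, the
function $\tilde u$ defined by $u(t,x)=\tilde u(\theta(t),\xi(t,x))$ satisfies
\[\tilde u_\theta-\tfrac12\tilde u_{\xi\xi}
+\ell^2\big(\xi_t-a\xi_{xx}+b_1\xi_x\big)\tilde u_\xi=0 .\]
This is \eqref{normal}, with a bounded drift. For the heat equation the transformation is
just a scaling.

The controls are only reparametrized in time. A trajectory $h$ becomes $\tilde h$, where
$\tilde h(\theta(t))=\xi(t,h(t))$. The traces are multiplied by a continuous positive
function and reparametrized, which preserves density both in $L^2$ and in the uniform
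norm. The map $h\mapsto\tilde h$ is continuous for the uniform norm. It preserves
admissibility and the classes $H^1$ and $C^\alpha$, $\alpha\le1$. Finally,
\[\xi(s,h(s))-\xi(t,h(t))=\vartheta\cdot\big(h(s)-h(t)\big)+O(|s-t|),\]
where $\vartheta=\vartheta(s,t)$ lies between two positive constants. Hence the
transformation also preserves cusps, and one-sided power bounds of exponent at most $1/2$
such as \eqref{liminf}.

\end{document}
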